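\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\def\vu{{\bm u}}\def\vx{{\bm x}}\def\vv{{\bm v}}\def\vw{{\bm w}}
\def\vy{{\bm y}}\def\vz{{\bm z}}\def\ve{{\bm e}}\def\va{{\bm a}}
\def\gA{{\mathcal A}}\def\gC{{\mathcal C}}\def\gM{{\mathcal M}}
\def\gN{{\mathcal N}}\def\gS{{\mathcal S}}\def\gT{{\mathcal T}}
\def\gV{{\mathcal V}}\def\gW{{\mathcal W}}\def\gZ{{\mathcal Z}}
\def\sR{{\mathbb R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{On the Limiting Equations of Hotelling-Type Tensor Deflation:\\ A Correction and a Short Proof}
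\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Seddik, Guillaud and Decurninge stated a system of equations for the limiting singular values and alignments produced by Hotelling-type deflation of a rank-$r$ asymmetric spiked tensor. We show that their theorem is false as stated: a term is missing from the second step onward, even at high signal-to-noise ratio and with all alignments positive. We give the corrected system, in which the Stieltjes transforms become triangular $r\times r$ matrices, and we prove it by estimating one volume in two ways and completing a square. The proof needs neither Stein's lemma nor derivatives of the singular vectors with respect to the noise. It applies simultaneously to all sequences of critical points whose limits obey an explicit condition, and this condition is also necessary.
\end{abstract}

\section{\uppercase{Introduction}}
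The spiked tensor model of \cite{mr} describes a rank-one signal observed in Gaussian noise. A random matrix approach to this model was introduced in \cite{gcc} and carried over to asymmetric tensors in \cite{sgc}. It differentiates a critical point of the square loss with respect to the noise and applies Stein's lemma. The limiting singular value and alignments are then expressed through the resolvent of a contraction of the tensor.

The authors of \cite{src} applied this approach to Hotelling's deflation \cite{hot} of a tensor with $r$ correlated spikes. Their main result \cite[Theorem 2.4]{src} is a system of equations for the limits at every step. It reappears in \cite{src2}, while symmetric and orthogonalized variants are treated in \cite{sym,orth}. Both \cite{src} and \cite{src2} give a sketch of proof, based on variance bounds and Stein's lemma. We know of no complete proof and of no earlier correction.

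A second line of work locates critical points by counting them with the Kac--Rice formula. This was done for symmetric spiked tensors in \cite{bmmn,pic}. For spherical spin glasses in a strong external field, a first moment bound already determines the parameters of all critical points \cite{fyo,bcns}. Huang and Sellke \cite{hs} extended this \emph{topological trivialization} to products of spheres, and their work is the closest to ours in method.

\paragraph*{Contribution:}
Our aim was a simpler proof of \cite[Theorem 2.4]{src}. That statement cannot be proved, because it is false (Proposition~\ref{prop_counter}). We prove a corrected statement instead (Theorem~\ref{thm_main}), for any rank, order, dimension ratios and correlations. It differs from the original in two ways. The equations contain a term that couples the deflation steps. They are also subject to an explicit condition on the limits (Assumption~\ref{ass}), which we show to be necessary and sufficient. Under this condition the first-step equations of \cite{src} are recovered unchanged.

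The proof is a first moment argument in the spirit of \cite{fyo,hs}, applied to all steps at once, with an elementary volume estimate in place of the Kac--Rice formula. It requires no variance bound on the singular values or alignments, no resolvent, and no regularity in the choice of the critical points. Its only random matrix input is Wigner's theorem for independent entries with a variance profile. No result of \cite{src} or \cite{sgc} is used.

\paragraph*{Notations:}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{op}$ for the spectral norm. The entrywise product is $\circ$ and the pseudo-inverse of $A$ is $A^+$. The vector $\gA(\vu_{j,-\ell},\cdot)$ is the contraction of $\gA$ with $\vu_{j,m}$ in all modes $m\ne\ell$. If $U=(U_1,\dots,U_d)$ and $U_\ell$ has rows $\vu_{1,\ell},\dots,\vu_{r,\ell}$, then $\gA[U]_\ell$ is the matrix with rows $\gA(\vu_{j,-\ell},\cdot)$, $j\in[r]$. For $M\succeq0$, the $j$-th Cholesky pivot is
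\[
\pi_j(M)=\min\{\va^\top M\va:\ a_j=1,\ a_i=0\text{ for }i>j\}.
\]
For a Gram matrix, this is the squared distance from the $j$-th vector to the span of the previous ones.

\section{\uppercase{Model and Main Results}}
Fix $r\ge1$, $d\ge3$ and $\beta_1,\dots,\beta_r\ge0$. As in \cite{src}, the observed tensor is
\[
\gT_1=\sum_{i=1}^r\beta_i\,\vx_{i,1}\otimes\cdots\otimes\vx_{i,d}+\gZ,\qquad \gZ=\gW/\sqrt n,
\]
where $\gW$ has i.i.d.\ $\gN(0,1)$ entries, the $\vx_{i,\ell}\in\sR^{n_\ell}$ are deterministic unit vectors and $n=\sum_\ell n_\ell$. We let $n\to\infty$ with $n_\ell/n\to c_\ell>0$ and $\langle\vx_{i,\ell},\vx_{j,\ell}\rangle\to\alpha_{ij\ell}$.

\paragraph*{Tensor deflation model:}
At step $j\in[r]$ one picks a critical point of the rank-one approximation problem for $\gT_j$ and subtracts it. That is, one picks a scalar $\hat\lambda_j$ and unit vectors $\hat\vu_{j,\ell}$ with
\begin{equation}\label{eq_kkt}
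\gT_j(\hat\vu_{j,-\ell},\cdot)=\hat\lambda_j\hat\vu_{j,\ell}\quad(\ell\in[d]),\qquad\text{and sets}\qquad
\gT_{j+1}=\gT_j-\hat\lambda_j\,\hat\vu_{j,1}\otimes\cdots\otimes\hat\vu_{j,d}.
\end{equation}

\paragraph*{Sketch of the analytical approach:}
A solution of \eqref{eq_kkt} is surrounded by approximate solutions, whose volume is inversely proportional to a Jacobian determinant. The expected volume of all approximate solutions is easy to bound, since it only involves the noise at deterministic points. Comparing the two volumes bounds the norm of the noise restricted to the span of the spikes and the singular vectors. After completing a square, only one value of this restriction is left, and inserting it in \eqref{eq_kkt} gives all the equations.

The Jacobian involves the symmetric $n\times n$ matrix $\Phi(\vu_1,\dots,\vu_d)$ with zero diagonal blocks, whose block $(\ell,m)$ is the contraction of $\gZ$ with $\vu_k$ in all modes $k\ne\ell,m$. Its spectrum is described by the following measure.

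\begin{definition}\label{def_mu}
For $\Im z>0$, let $(g_\ell(z))_{\ell\in[d]}$ be the solution with positive imaginary parts of
\begin{equation}\label{eq_dyson}
-\frac{c_\ell}{g_\ell(z)}=z+\sum_{m\ne\ell}g_m(z).
\end{equation}
Let $\mu$ be the probability measure with $\int(t-z)^{-1}d\mu(t)=g(z):=\sum_\ell g_\ell(z)$, and let $\gS(\mu)$ be its support. Put $h_\ell=-c_\ell/g_\ell$ and $f(z)=z+g(z)$, so that $f=h_\ell+g_\ell$.
\end{definition}

This is the measure of \cite{src}. We use two classical facts about it.
\begin{itemize}
\item The solution of \eqref{eq_dyson} exists and is unique, and each $g_\ell$ is the Stieltjes transform of a symmetric, compactly supported positive measure of mass $c_\ell$ \cite[Theorem 2.1]{aek}. Hence, on $\sR\setminus\gS(\mu)$, each $g_\ell$ is real, analytic and nonzero, with $g_\ell'>0$. Also $0\in\gS(\mu)$, since otherwise symmetry would give $g_\ell(0)=0$.
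\item Consider a symmetric matrix with zero diagonal blocks of sizes $c_\ell n+o(n)$ and independent $\gN(0,1/n)$ entries above these blocks. Its empirical spectral measure tends to $\mu$ in probability \cite[Theorem 3.2]{az}.
\end{itemize}

Given a realization of the noise, we call $(\lambda_j,\rho_{ij\ell},\eta_{ij\ell})$ a \emph{limit point} if $\lambda_j\notin\gS(\mu)$ for all $j$ and, along some subsequence and for some choice of critical points,
\[
\hat\lambda_j\to\lambda_j,\qquad\langle\vx_{i,\ell},\hat\vu_{j,\ell}\rangle\to\rho_{ij\ell},\qquad\langle\hat\vu_{i,\ell},\hat\vu_{j,\ell}\rangle\to\eta_{ij\ell}.
\]
In \cite[Assumption 2.2]{src}, these convergences are assumed almost surely for the absolute values of the alignments, with $\lambda_j\notin\gS(\mu)$ and $\rho_{ij\ell}>0$. We keep the signs, which can always be fixed along a subsequence. To a limit point we attach the $r\times r$ matrices
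\begin{gather*}
(A_\ell)_{ji}=\alpha_{ij\ell},\qquad(R_\ell)_{ji}=\rho_{ij\ell},\qquad(N_\ell)_{ji}=\eta_{ij\ell},\qquad Q_\ell=N_\ell-R_\ell A_\ell^+R_\ell^\top,\\
(S_\ell)_{ji}=\beta_i\prod_{m\ne\ell}\rho_{ijm},\quad
(E_\ell)_{ji}=\prod_{m\ne\ell}\eta_{ijm},\quad
(E_{\ell m})_{ji}=\prod_{k\ne\ell,m}\eta_{ijk},\quad
(L_\ell)_{ji}=\lambda_i(E_\ell)_{ji}\bm 1_{i\le j}.
\end{gather*}
Here $Q_\ell$ is the Gram matrix of the parts of the limiting singular vectors that are orthogonal to the spikes. Our condition says that these parts are not too large.

\begin{assumption}\label{ass}
The matrices $E_\ell$ are invertible and, for each $j\in[r]$,
\[
\sum_{\ell=1}^d\frac{q_{j\ell}}{1+q_{j\ell}}\le1,\qquad\text{where}\quad q_{j\ell}=\max\Big\{\frac{\pi_j(Q_\ell)}{\pi_j(E_\ell)},\ \frac{g_\ell(\lambda_j)^2}{c_\ell}\Big\}.
\]
\end{assumption}

For $r=1$ this is a form of the super-solvability condition of \cite{hs}. If moreover all $c_\ell=1/d$ and all alignments equal $\rho$, it reads $\rho^2\ge\frac{d-2}{d-1}$.

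The dependence between the singular vectors and the noise is handled by a uniform version of \cite[Theorem 2.3]{src}. The net argument follows Subag \cite[Lemma 3]{sub}.

\begin{theorem}\label{thm_spec}
Almost surely, $\|\gZ\|_{op}=O(1)$, and the empirical spectral measure of $\Phi(\vu_1,\dots,\vu_d)$ tends to $\mu$ uniformly over unit vectors $\vu_1,\dots,\vu_d$.
\end{theorem}

\begin{proof}
For fixed $\varepsilon$, a product of $\varepsilon$-nets of the $d$ spheres has $e^{O(n)}$ points. If $\varepsilon=1/(2d)$, then $\|\gZ\|_{op}$ is at most twice the maximum of $|\gZ(\vu_1,\dots,\vu_d)|$ on the net. A union bound gives the first claim.

Let $\varphi$ be smooth with compact support and put $s=\frac1n\tr\varphi(\Phi)$. By rotation invariance, $\mathbb Es$ can be computed with each $\vu_\ell$ equal to the first basis vector. Deleting the first row and column of each block then leaves independent entries, so $\mathbb Es\to\int\varphi\,d\mu$ by interlacing. By the Hoffman--Wielandt inequality, $s$ is $O(1/n)$-Lipschitz in $\gW$. Gaussian concentration gives $\mathbb P(|s-\mathbb Es|>\varepsilon)\le2e^{-c\varepsilon^2n^2}$, which survives a union bound over the net. Finally, $s$ is $O(\|\gZ\|_{op})$-Lipschitz in the vectors. We conclude by Borel--Cantelli, using countably many $\varphi$ and $\varepsilon$.
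\end{proof}

\paragraph*{Limiting singular values and alignments:}
The corrected system is as follows.

\begin{theorem}\label{thm_main}
Almost surely, the following holds for every limit point. Under Assumption~\ref{ass}, there are lower triangular matrices $G_1,\dots,G_d$ with $(G_\ell)_{jj}=g_\ell(\lambda_j)$ such that, with
\begin{equation}\label{eq_H}
H_\ell=L_\ell+\sum_{m\ne\ell}G_m\circ E_{\ell m},
\end{equation}
we have for all $\ell\in[d]$
\begin{subequations}\label{eq_sys}
\begin{align}
H_\ell G_\ell&=-c_\ell I,\label{eq_a}\\
H_\ell R_\ell&=S_\ell A_\ell,\label{eq_b}\\
H_\ell N_\ell+E_\ell G_\ell^\top&=S_\ell R_\ell^\top.\label{eq_c}
\end{align}
\end{subequations}
Conversely, if such matrices exist, then Assumption~\ref{ass} holds.
\end{theorem}

Note that $(H_\ell)_{jj}=h_\ell(\lambda_j)$. The system of \cite[Theorem 2.4]{src} is obtained by \emph{replacing each $G_\ell$ with its diagonal}. Its three families of equations are then the diagonal entries of \eqref{eq_c}, the entries of \eqref{eq_b}, and the entries of \eqref{eq_c} above the diagonal. The first row of \eqref{eq_b} and the $(1,1)$ entry of \eqref{eq_c}, which describe the first step, are not affected by this replacement.

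The proof rests on two lemmas about $\Lambda(\lambda)=\int\log|\lambda-t|\,d\mu(t)$. The first compares $\Lambda$ with the explicit function
\[
\Psi_\lambda(\gamma)=-1-\lambda\sum_\ell\gamma_\ell-\sum_{\ell<m}\gamma_\ell\gamma_m-\sum_\ell c_\ell\log\frac{|\gamma_\ell|}{c_\ell}.
\]
A closed form of this kind appears in \cite[Lemma 4.4]{hs}.

\begin{lemma}\label{lem_convex}
Let $\lambda\in\sR\setminus\gS(\mu)$ and let $\gamma\in\sR^d$ satisfy $\gamma_\ell\,g_\ell(\lambda)>0$ for all $\ell$. Suppose that $\sum_\ell q_\ell/(1+q_\ell)\le1$, where $q_\ell=\max\{\gamma_\ell^2,g_\ell(\lambda)^2\}/c_\ell$. Then $\Lambda(\lambda)\le\Psi_\lambda(\gamma)$, with equality only if $\gamma_\ell=g_\ell(\lambda)$ for all $\ell$.
\end{lemma}

\begin{proof}
For $\Im z>0$, define $\Psi_z$ with $-\gamma_\ell$ in place of $|\gamma_\ell|$. Equation \eqref{eq_dyson} says that $\gamma^0(z)=(g_\ell(z))_\ell$ is a stationary point of $\Psi_z$. So $\Psi_z(\gamma^0(z))$ has derivative $-g(z)$, as does $\int\log(z-t)\,d\mu(t)$. Both functions are $\log z+o(1)$ at infinity, hence they are equal. Taking real parts and letting $z\to\lambda$, we find that $\Psi_\lambda$ is stationary at $\gamma^0(\lambda)$, with value $\Lambda(\lambda)$.

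The Hessian of $\Psi_\lambda$ at a point $\xi$ is the form $y\mapsto\sum_\ell(1+c_\ell/\xi_\ell^2)y_\ell^2-(\sum_\ell y_\ell)^2$. By Cauchy--Schwarz, it is positive definite when $\sum_\ell\xi_\ell^2/(c_\ell+\xi_\ell^2)<1$. If $\gamma\ne\gamma^0(\lambda)$, this holds on the open segment joining the two points.
\end{proof}

For the second lemma, fix a limit point and work along its subsequence. By polar decomposition, the matrix with rows $\vx_{i,\ell}$ is within $o(1)$ of a deterministic matrix $X_\ell$ with $X_\ell X_\ell^\top=A_\ell$. Let $P_\ell=I-X_\ell^\top A_\ell^+X_\ell$ be the projector orthogonal to the rows of $X_\ell$. Let $\hat U_\ell$ have rows $\hat\vu_{j,\ell}$, and put $\hat V_\ell=\hat U_\ell P_\ell$ and $B_\ell=R_\ell A_\ell^+$. Then $\hat U_\ell=B_\ell X_\ell+\hat V_\ell+o(1)$ and $\hat V_\ell\hat V_\ell^\top\to Q_\ell$, while \eqref{eq_kkt} becomes
\begin{equation}\label{eq_kkt2}
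\gZ[\hat U]_\ell=L_\ell\hat U_\ell-S_\ell X_\ell+o(1).
\end{equation}
Let $\gV$ be the space of tuples $V=(V_1,\dots,V_d)$ of $r\times n_\ell$ matrices with $V_\ell=V_\ell P_\ell$. Its dimension is $rn-O(1)$. Let $K_\ell(V)$ be the span of the rows of $X_\ell$ and $V_\ell$, and let $\gC(V)$ be the orthogonal projection of $\gZ$ onto $K_1(V)\otimes\cdots\otimes K_d(V)$.

\begin{lemma}\label{lem_volume}
Almost surely, for every limit point at which all $E_\ell$ are invertible, all $Q_\ell$ are invertible and
\begin{equation}\label{eq_volume}
\limsup\frac12\|\gC(\hat V)\|^2\le\frac r2+\sum_\ell\frac{c_\ell}2\log\frac{\det Q_\ell}{\det(c_\ell E_\ell)}+\sum_j\Lambda(\lambda_j).
\end{equation}
\end{lemma}

\begin{proof}
Define $F:\gV\to\gV$ by $F(V)_\ell=L_\ell V_\ell-\gZ[U]_\ell P_\ell$, where $U_\ell=B_\ell X_\ell+V_\ell$. Since $\|\gZ\|_{op}=O(1)$, the first two derivatives of $F$ have bounded operator norms on bounded sets, and $F(\hat V)=o(1)$ by \eqref{eq_kkt2}. For $\tau\ge0$ and small $\delta>0$, consider the set of approximate solutions
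\[
\Omega=\big\{V\in\gV:\ \max_\ell\|V_\ell V_\ell^\top-Q_\ell\|\le\delta,\quad\|F(V)\|\le(1+\delta)\delta^2,\quad\|\gC(V)\|^2\ge\tau\big\}.
\]
By Markov's inequality and Borel--Cantelli, almost surely, for all rational values of the parameters $L_\ell,B_\ell,Q_\ell,\tau,\delta$,
\begin{equation}\label{eq_markov}
\vol\Omega\le n^2\,\mathbb E\vol\Omega\quad\text{for large }n.
\end{equation}
This event does not depend on the limit point. We therefore take $\tau,\delta$ rational and, in the definition of $\Omega$, round $L_\ell,B_\ell,Q_\ell$ to rational matrices within $\delta^4$. This changes $F$ by $O(\delta^4)$ on bounded sets, which the estimates below absorb. Implied constants do not depend on $n$ or $\delta$. Let $\omega$ be the volume of the ball of radius $\delta^2$ in $\gV$.

\emph{Lower bound.} Group the variables by deflation step. Then $J=DF(\hat V)$ is block lower triangular. Up to $o(1)$ in spectral norm, its $j$-th diagonal block is the compression of $\lambda_jI-\Phi(\hat\vu_{j,1},\dots,\hat\vu_{j,d})$ to a subspace of bounded codimension. Fix $0<a<\min_j\operatorname{dist}(\lambda_j,\gS(\mu))$. By Theorem~\ref{thm_spec}, these symmetric blocks have $o(n)$ eigenvalues in $(-a,a)$. Moving those eigenvalues to $a$ gives a block triangular $\tilde J$ with
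\[
\|\tilde J^{-1}\|_{op}=O(1),\qquad\|J-\tilde J\|^2=o(n),\qquad\tfrac1n\log|\det\tilde J|\to\textstyle\sum_j\Lambda(\lambda_j).
\]
For $\|\zeta\|\le\delta^2$ and $V=\hat V+\tilde J^{-1}\zeta$, Taylor's formula gives
\[
F(V)=\zeta+(J-\tilde J)\tilde J^{-1}\zeta+O(\delta^4)+o(1).
\]
If $\zeta$ is uniform in the ball, the second term has mean square at most $\delta^4\|(J-\tilde J)\tilde J^{-1}\|^2/\dim\gV=o(1)$. So for small $\delta$ and large $n$, at least half of these points $V$ meet the first two constraints of $\Omega$. Provided they also meet the third,
\begin{equation}\label{eq_lower}
\vol\Omega\ge\omega\exp\Big(-n\sum_j\Lambda(\lambda_j)+o(n)\Big).
\end{equation}

\emph{Upper bound.} Fix a deterministic $V$ meeting the first constraint. For each $\ell$, choose $n_\ell-2r$ orthonormal vectors $\ve$ orthogonal to $K_\ell(V)$. The entries of $F(V)_\ell\ve=-\gZ[U]_\ell\ve\in\sR^r$ are inner products of $\gZ$ with rank-one tensors having factor $\ve$ in mode $\ell$ and a factor in $K_m(V)$ in each other mode $m$. These tensors are orthogonal for distinct pairs $(\ell,\ve)$, and orthogonal to $\bigotimes_mK_m(V)$. Hence the vectors $F(V)_\ell\ve$ are independent of each other and of $\gC(V)$. They are Gaussian with covariance $(E_\ell+O(\delta))/n$.

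The second constraint confines these vectors to a ball of volume $\omega e^{O(\delta n)+o(n)}$, on which we bound their density by its maximum. Also, $n\|\gC(V)\|^2$ is a $\chi^2$ variable with at most $(2r)^d$ degrees of freedom. Thus, uniformly in $V$,
\[
\mathbb P(V\in\Omega)\le\omega\,e^{-n\tau/2+O(\delta n)+o(n)}\prod_\ell\det(2\pi E_\ell/n)^{-n_\ell/2}.
\]
The first constraint implies $V_\ell V_\ell^\top\preceq\tilde Q_\ell:=Q_\ell+2\delta I$. Write $V_\ell$ in an orthonormal basis of the range of $P_\ell$. On this set, the density of a matrix with i.i.d.\ $\gN(0,\tilde Q_\ell/n_\ell)$ columns is at least $e^{o(n)}\det(2\pi e\tilde Q_\ell/n_\ell)^{-n_\ell/2}$. The volume of the set is at most the reciprocal of this number. Integrating over $V$ gives
\begin{equation}\label{eq_upper}
\mathbb E\vol\Omega\le\omega\exp\Big(n\Big[\frac{r-\tau}2+\sum_\ell\frac{c_\ell}2\log\frac{\det\tilde Q_\ell}{\det(c_\ell E_\ell)}+O(\delta)+o(1)\Big]\Big).
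\end{equation}

\emph{Comparison.} For $\tau=0$ the third constraint is void. Combining \eqref{eq_markov}--\eqref{eq_upper} and letting $\delta\to0$ shows that every $\det Q_\ell$ is positive. Gram--Schmidt then gives orthonormal bases of the $K_\ell(V)$ that are Lipschitz in $V$ near $\hat V$, uniformly in $n$. So $\|\gC(V)\|^2=\|\gC(\hat V)\|^2+O(\delta^2)$ at the points used in the lower bound. Therefore \eqref{eq_lower} holds for any $\tau<\limsup\|\gC(\hat V)\|^2$, for small $\delta$ and infinitely many $n$. The same comparison now gives \eqref{eq_volume}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Suppose that Assumption~\ref{ass} holds. Both $E_\ell$ and $Q_\ell$ are positive definite, so their Cholesky factorizations give a lower triangular $G_\ell$ with
\begin{equation}\label{eq_chol}
G_\ell E_\ell G_\ell^\top=c_\ell Q_\ell .
\end{equation}
Its diagonal entries satisfy $\gamma_{j\ell}^2=c_\ell\pi_j(Q_\ell)/\pi_j(E_\ell)$, and we may give $\gamma_{j\ell}$ the sign of $g_\ell(\lambda_j)$. Define $H_\ell$ by \eqref{eq_H}. The matrix $Y_\ell=-G_\ell^\top Q_\ell^{-1}\hat V_\ell$, with rows $\vy_{j,\ell}$, satisfies
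\begin{equation}\label{eq_Y}
X_\ell Y_\ell^\top=0,\qquad\hat U_\ell Y_\ell^\top\to-G_\ell,\qquad E_\ell Y_\ell Y_\ell^\top\to c_\ell I.
\end{equation}
We compare $\gC=\gC(\hat V)$ with the tensor
\[
\gM=\sum_{j,\ell}\hat\vu_{j,1}\otimes\cdots\otimes\hat\vu_{j,\ell-1}\otimes\vy_{j,\ell}\otimes\hat\vu_{j,\ell+1}\otimes\cdots\otimes\hat\vu_{j,d}.
\]
Projecting the rows of \eqref{eq_kkt2} onto $K_\ell(\hat V)$, and contracting $\gM$ with the help of \eqref{eq_Y}, we get
\begin{equation}\label{eq_two}
\gC[\hat U]_\ell=L_\ell\hat U_\ell-S_\ell X_\ell+o(1),\qquad
\gM[\hat U]_\ell=E_\ell Y_\ell-(H_\ell-L_\ell)\hat U_\ell+o(1).
\end{equation}
Every tensor $\gA$ satisfies $\langle\gA,\gM\rangle=\sum_\ell\tr(\gA[\hat U]_\ell Y_\ell^\top)$. As $L_\ell$, $G_\ell$ and $H_\ell$ are lower triangular, only their diagonals enter the traces:
\begin{align*}
\langle\gC,\gM\rangle&\to-\sum_\ell\tr(L_\ell G_\ell)=-\sum_{j,\ell}\lambda_j\gamma_{j\ell},\\
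\|\gM\|^2&\to r+\sum_\ell\tr\big((H_\ell-L_\ell)G_\ell\big)=r+2\sum_j\sum_{\ell<m}\gamma_{j\ell}\gamma_{jm}.
\end{align*}
By \eqref{eq_chol}, the middle term on the right of \eqref{eq_volume} is $\sum_{j,\ell}c_\ell\log(|\gamma_{j\ell}|/c_\ell)$. Expanding the square, Lemma~\ref{lem_volume} becomes
\[
0\le\limsup\frac12\|\gC-\gM\|^2\le\sum_j\big[\Lambda(\lambda_j)-\Psi_{\lambda_j}(\gamma_{j1},\dots,\gamma_{jd})\big].
\]
By Lemma~\ref{lem_convex}, no term on the right is positive, so all of them vanish. Hence $\gamma_{j\ell}=g_\ell(\lambda_j)$ and $\gC=\gM+o(1)$. Equating the two expressions in \eqref{eq_two} gives
\[
H_\ell\hat U_\ell=S_\ell X_\ell+E_\ell Y_\ell+o(1).
\]
Multiplying on the right by $Y_\ell^\top$, $X_\ell^\top$ and $\hat U_\ell^\top$ gives \eqref{eq_a}, \eqref{eq_b} and \eqref{eq_c}.
\end{proof}

\begin{proof}[Proof of the converse]
Differentiating \eqref{eq_dyson} on $\sR\setminus\gS(\mu)$ gives
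\begin{equation}\label{eq_deriv}
g_\ell'=\frac{g_\ell^2}{c_\ell}\Big(1+\sum_{m\ne\ell}g_m'\Big),\qquad\text{hence}\qquad\sum_\ell\frac{g_\ell^2}{c_\ell+g_\ell^2}=\frac{g'}{1+g'}<1.
\end{equation}
Since $A_\ell A_\ell^+R_\ell^\top=R_\ell^\top$, equations \eqref{eq_b} and \eqref{eq_c} give $H_\ell Q_\ell=-E_\ell G_\ell^\top$. By \eqref{eq_a} this is \eqref{eq_chol}, so $c_\ell\pi_j(Q_\ell)=g_\ell(\lambda_j)^2\pi_j(E_\ell)$. In view of \eqref{eq_deriv}, it remains to show that no pivot vanishes.

Take unit vectors $\vu_{j,m}$ with Gram matrices $N_m$, and suppose that $j$ is the first index with $\pi_j(E_\ell)=0$ for some $\ell$. In each mode, $\vu_{1,m},\dots,\vu_{j-1,m}$ are linearly independent, because $N_m\succeq Q_m$. As $d-1\ge2$, a combination of the tensors $\bigotimes_{m\ne\ell}\vu_{i,m}$, $i<j$, has rank one only if it has a single term. So $\vu_{j,m}=\pm\vu_{i,m}$ for some $i<j$ and all $m\ne\ell$. For such $m$ we get $\pi_j(Q_m)=0$, hence $\pi_j(E_m)=0$. The same argument applies with $m$ in place of $\ell$, and a third mode shows that $i$ is unchanged. Thus $\vu_{j,\ell}=\pm\vu_{i,\ell}$ as well. But $\gT_{i+1}(\hat\vu_{i,-\ell},\cdot)=0$, so \eqref{eq_kkt} at step $j$ puts $\lambda_j\vu_{i,\ell}$ in the span of the $\vu_{k,\ell}$, $i<k<j$. This forces $\lambda_j=0\in\gS(\mu)$, a contradiction.
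\end{proof}

The matrices $G_\ell$ add no free unknowns, because \eqref{eq_a} determines them by induction on $j-i$. Indeed, its $(j,i)$ entries form a linear system for $y_\ell=(G_\ell)_{ji}$, $\ell\in[d]$. A solution of the homogeneous system obeys $|y_\ell|\le t_\ell\sum_{m\ne\ell}|y_m|$, where $t_\ell=|g_\ell(\lambda_i)g_\ell(\lambda_j)|/c_\ell$. By \eqref{eq_deriv} and Cauchy--Schwarz, $w_\ell=(g_\ell'(\lambda_i)g_\ell'(\lambda_j))^{1/2}$ obeys $w_\ell>t_\ell\sum_{m\ne\ell}w_m$. Looking at the largest ratio $|y_\ell|/w_\ell$ gives $y=0$.

\paragraph*{Particular case of a rank-2, order-3 tensor:}
With two spikes and three modes of equal size, the correction is a single number.

\begin{corollary}\label{cor}
Let $r=2$, $d=3$ and $c_\ell=1/3$. Consider a limit point satisfying Assumption~\ref{ass} whose alignments $\alpha_{ik}$, $\rho_{ij}$ and $\eta=\eta_{12}$ do not depend on the mode. Put $h=-1/g$ and
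\[
\kappa=\frac{\lambda_1\eta^2g(\lambda_1)g(\lambda_2)}{3-2\eta\,g(\lambda_1)g(\lambda_2)}.
\]
Then, on the event of Theorem~\ref{thm_main} and for $k=1,2$,
\begin{align*}
f(\lambda_1)&=\textstyle\sum_i\beta_i\rho_{i1}^3,\\
h(\lambda_1)\rho_{k1}&=\textstyle\sum_i\beta_i\alpha_{ik}\rho_{i1}^2,\\
f(\lambda_2)+\lambda_1\eta^3+3\kappa\eta^2&=\textstyle\sum_i\beta_i\rho_{i2}^3,\\
h(\lambda_2)\rho_{k2}+(\lambda_1\eta^2+2\kappa\eta)\rho_{k1}&=\textstyle\sum_i\beta_i\alpha_{ik}\rho_{i2}^2,\\
h(\lambda_2)\eta+\big(\lambda_1+\tfrac13g(\lambda_1)\big)\eta^2+2\kappa\eta&=\textstyle\sum_i\beta_i\rho_{i1}\rho_{i2}^2.
\end{align*}
\end{corollary}

\begin{proof}
By uniqueness, $\kappa=(G_\ell)_{21}$ does not depend on $\ell$, so $(H_\ell)_{21}=\lambda_1\eta^2+2\kappa\eta$. The $(2,1)$ entry of \eqref{eq_a} is $(H_\ell)_{21}\,g(\lambda_1)/3+h(\lambda_2)\kappa=0$, which gives the value of $\kappa$. The seven equations are \eqref{eq_b} and the lower triangle of \eqref{eq_c}.
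\end{proof}

Setting $\kappa=0$ gives the seven equations of \cite[Corollary 2.5]{src}, whereas $\kappa\ne0$ as soon as $\eta\ne0$. At high signal-to-noise ratio, $\kappa\approx\eta^2/(3\lambda_2)$. This is small, which may explain the good agreement with simulations reported in \cite{src}.

\section{\uppercase{Failure of the Uncorrected System}}
The equations of \cite[Theorem 2.4]{src} for the second step include, for all $k$ and $\ell$,
\begin{equation}\label{eq_old}
\begin{aligned}
f(\lambda_2)+\lambda_1\prod_m\eta_{12m}&=\sum_i\beta_i\prod_m\rho_{i2m},\\
h_\ell(\lambda_2)\rho_{k2\ell}+\lambda_1\rho_{k1\ell}\prod_{m\ne\ell}\eta_{12m}&=\sum_i\beta_i\alpha_{ik\ell}\prod_{m\ne\ell}\rho_{i2m}.
\end{aligned}
\end{equation}
We refute them by a direct computation. Theorem~\ref{thm_main} is used only to check the convergence assumed in \cite{src}.

\begin{proposition}\label{prop_counter}
Let $r=2$, $d=3$, $n_1=n_2=n_3$, $\beta_1=\beta_2=\beta$, $\vx_{1,\ell}=\frac{\sqrt3}2\ve_1+\frac12\ve_2$ and $\vx_{2,\ell}=\frac{\sqrt3}2\ve_1-\frac12\ve_2$. For every large enough $\beta$, there is a sequence of deflations by local maximizers whose singular values and alignments converge almost surely to positive constants, with $\lambda_1,\lambda_2\notin\gS(\mu)$, and for which \eqref{eq_old} fails.
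\end{proposition}

\begin{proof}
Write $o_\beta(1)$ for a quantity whose upper limit in $n$, in norm, tends to $0$ as $\beta\to\infty$.

\emph{Construction.} Evaluated at the vectors $\cos\phi_\ell\,\ve_1+\sin\phi_\ell\,\ve_2$, the signal equals
\[
\tfrac{\sqrt3}4\beta\,(3\cos\phi_1\cos\phi_2\cos\phi_3+p),\qquad p=\sum_\ell\cos\phi_\ell\prod_{m\ne\ell}\sin\phi_m.
\]
The bracket is stationary at $\phi=0$, with Hessian $-4I+\bm1\bm1^\top\prec0$. Subtracting this rank-one term leaves $p$. In turn, $p$ is stationary at $\phi_1=\phi_2=\phi_3=\arccos(1/\sqrt3)$, with Hessian $-(I+\bm1\bm1^\top)/\sqrt3\prec0$. So the noiseless tensor has a deflation with
\[
\vu_{1,\ell}=\ve_1,\qquad\vu_{2,\ell}=\tfrac1{\sqrt3}\ve_1+\sqrt{\tfrac23}\,\ve_2,\qquad\lambda_1=\tfrac{3\sqrt3}4\beta,\qquad\lambda_2=\tfrac12\beta.
\]
Its alignments $\rho_{i1}=\frac{\sqrt3}2$, $\rho_{i2}=\frac12\pm\frac1{\sqrt6}$ and $\eta=\frac1{\sqrt3}$ are positive. Moving a unit vector out of the plane multiplies the objective by the length of its projection. Both points are therefore strict local maxima on the full product of spheres, with margins independent of $n$. Since $\|\gZ\|_{op}/\beta=o_\beta(1)$, maximizing over small neighborhoods gives, almost surely for large $n$, local maximizers $\hat\vu_{j,\ell}=\vu_{j,\ell}+o_\beta(1)$, first of $\gT_1$ and then of $\gT_2$.

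\emph{Convergence.} At any subsequential limit, $\lambda_1$ and $\lambda_2$ are of order $\beta$, $Q_\ell=o_\beta(1)$ and $(E_\ell)_{21}=\frac13+o_\beta(1)$. So Assumption~\ref{ass} holds, and with it \eqref{eq_sys}. By \eqref{eq_a}, $G_\ell$ is a function of the unknowns $(\lambda_j/\beta,\rho_{ij\ell},\eta_{12\ell})$ with $C^1$ norm $O(1/\beta)$ near their noiseless values. After division by $\beta$, the equations \eqref{eq_b} and \eqref{eq_c} are thus a $C^1$-small perturbation of the noiseless equations $L_\ell R_\ell=S_\ell A_\ell$ and $L_\ell N_\ell=S_\ell R_\ell^\top$.

The noiseless equations have an injective differential at the solution above. To see this, note that
\[
(L_\ell N_\ell-S_\ell R_\ell^\top)-(L_\ell R_\ell-S_\ell A_\ell)A_\ell^{-1}R_\ell^\top=L_\ell Q_\ell.
\]
A vector in the kernel therefore keeps $Q_\ell=0$ to first order, so it comes from a motion of unit vectors in the plane. The equations $L_\ell R_\ell=S_\ell A_\ell$ are then the noiseless version of \eqref{eq_kkt}, and the two nonsingular Hessians force the motion to vanish. Hence, for large $\beta$, the perturbed equations have at most one solution in a fixed neighborhood. All subsequential limits equal this deterministic solution.

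\emph{Contradiction.} Fix $\ell$ and put $\theta=(E_\ell)_{21}$, $\vv_j=P_\ell\hat\vu_{j,\ell}$ and $\vz_j=P_\ell\gZ(\hat\vu_{j,-\ell},\cdot)$. By \eqref{eq_kkt},
\[
\vz_1=\lambda_1\vv_1+o(1),\qquad\vz_2=\lambda_2\vv_2+\theta\lambda_1\vv_1+o(1).
\]
Replacing $\hat\vu_{j,m}$ by the deterministic $\vu_{j,m}$ changes $\vz_j$ by $o_\beta(1)$. The law of large numbers then gives $\|\vz_2\|^2=\frac13+o_\beta(1)$ and $\langle\vz_1,\vz_2\rangle=\frac19+o_\beta(1)$. Therefore
\begin{equation}\label{eq_827}
\lambda_2\langle\vz_2,\vv_2\rangle=\langle\vz_2,\vz_2-\theta\vz_1\rangle+o(1)=\tfrac8{27}+o_\beta(1).
\end{equation}
Now let $\vw=h_\ell(\lambda_2)\hat\vu_{2,\ell}+\theta\lambda_1\hat\vu_{1,\ell}-\sum_i(S_\ell)_{2i}\vx_{i,\ell}$. The equations \eqref{eq_old} say that $\langle\vw,\hat\vu_{2,\ell}\rangle\to-g_\ell(\lambda_2)$ and $\langle\vw,\vx_{k,\ell}\rangle\to0$. Together they give $\langle\vw,\vv_2\rangle\to-g_\ell(\lambda_2)$. Moreover $P_\ell\vw=\vz_2+(h_\ell(\lambda_2)-\lambda_2)\vv_2+o(1)$, where $h_\ell(\lambda_2)-\lambda_2=O(1/\beta)$ and $\vv_2=o_\beta(1)$. So \eqref{eq_old} would imply
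\[
\lambda_2\langle\vz_2,\vv_2\rangle=-\lambda_2g_\ell(\lambda_2)+o_\beta(1)=\tfrac13+o_\beta(1),
\]
which contradicts \eqref{eq_827} for large $\beta$.
\end{proof}

\section{\uppercase{Conclusion}}
Each subtracted rank-one term carries noise into the later deflation steps. The entries of $G_\ell$ below the diagonal record this effect, and they are missing from \cite{src}. Once they are restored, the whole system follows from one volume comparison. The signal-to-noise ratio estimator of \cite[Section 3]{src}, which inverts the limiting equations, should accordingly be based on Corollary~\ref{cor}. We have not decided whether the hypotheses of \cite{src} imply Assumption~\ref{ass}; the landscape results of \cite{bmmn} suggest that they do not. In either case, Theorem~\ref{thm_main} covers every limit point at which the corrected equations are true.

\end{document}
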